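# Small Diameter Makes Graph Connectivity Easy for Transformers, But Only When They Are Wide

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye, Fu, Jia and Sharan (2025) showed that an $L$-layer Transformer solves connectivity on graphs of diameter up to $3^L$, and they recommended filtering training data by diameter. Their models have width larger than the number $n$ of vertices. We show that for narrow models this law fails already at diameter 3.

We construct a distribution of diameter-3 graphs that no log-precision linear embedding of width $n^{1/2-\varepsilon}$ can distinguish from graphs of polynomial diameter. Any narrow model that fits it yields a worst-case algorithm for a logspace-complete problem. So a task that one wide layer solves exactly is out of reach at every constant depth, unless $\mathsf{LOGSPACE}\subseteq\mathsf{TC}^0/\mathrm{poly}$. With edge weights in $[1,2]$, this extends to width $n^{1-\varepsilon}$, and that exponent is optimal. Under the one-versus-two-cycle conjecture, widths from $O(\log^2 n)$ to $n^{1/16}$ need depth $\Theta(\log n)$ at diameter 3, the same as for arbitrary graphs.

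Finally, we show that conductance replaces diameter: width $n^\varepsilon$ handles conductance $\phi$ with $O(\log(1/\phi)+\log\log n)$ layers.

## 1 Introduction

A Transformer trained on a reasoning task may learn an algorithm, or it may learn a heuristic that happens to fit the data. Ye et al. (2025) explain the choice through capacity, using graph connectivity as the task. One attention layer can cube the adjacency matrix, so $L$ layers handle diameter $3^L$, and they prove this is the limit for their simplified architecture with nonnegative weights. Training graphs of larger diameter reward a heuristic based on degrees. Removing those graphs helps the model learn the algorithm.

This account measures the difficulty of a graph by its diameter and not by its size. It also assumes that a token can store a whole row of the adjacency matrix. That assumption fails when the context is much longer than the width, as it often is in language models. We therefore ask:

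> ***Which instances are within the capacity of a Transformer that is narrower than its input is long?***

Earlier results suggest that diameter is still the answer. A few linear measurements of each row determine the connected components with high probability (Ahn et al., 2012). Narrow Transformers can also exploit small diameter on sparse graphs (Sanford et al., 2024a). We prove that these two advantages cannot be combined. Our contributions are as follows.

**A narrow embedding erases the diameter.** We take a thick cycle and add a few shortcut edges, which bring its diameter down to 3. For every embedding matrix of width $n^{1/2-\varepsilon}$, the law of the embedded input barely changes (Theorem 4.3). Consequently, any narrow model that is accurate on these diameter-3 graphs can follow long cycles on worst-case inputs, using the same layers (Theorem 4.4). Both statements are unconditional and hold for all weights.

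**One wide layer does the work of $\Theta(\log n)$ narrow layers.** Under standard complexity assumptions, narrow models fail at diameter 3 for every constant depth, and at width $n^{1/16}$ they need $\Omega(\log n)$ layers (Theorem 4.5). Lost information is not the cause, since width $O(\log^2 n)$ and depth $O(\log n)$ suffice for all graphs (Theorem 4.1).

**Conductance takes the place of diameter.** Width $n^\varepsilon$ suffices to solve graphs of conductance $\phi$ in depth $O(\log(1/\phi)+\log\log n)$. This is conditionally optimal once $\phi\le\ln^{-3}n$ (Theorem 4.6).

**The right data depend on the width.** A diameter filter can accept one distribution and reject another even though the two give every narrow model almost the same risk (Corollary 5.1). A conductance filter does keep the data within capacity.

## 2 Related Work

Constant-depth log-precision Transformers lie in $\mathsf{TC}^0$ (Merrill & Sabharwal, 2023), and logarithmic depth suffices for connectivity (Sanford et al., 2024b; Merrill & Sabharwal, 2025). Sanford et al. (2024a) relate Transformers to massively parallel computation (MPC). They derive a conditional $\Omega(\log D)$ depth bound when the diameter $D$ is polynomially large. Yang et al. (2026) analyze the training of a looped model whose reach triples with each loop.

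For adjacency-row tokens, Yehudai et al. (2025) study depth–width tradeoffs and outline a constant-depth solution with near-linear width and unrestricted MLPs. Bechler-Speicher et al. (2026) conditionally exclude constant depth on general graphs. To our knowledge, earlier superconstant depth bounds for undirected connectivity all use graphs of growing diameter.

Our hard instance comes from graph sketching. Filtser et al. (2021) proposed a random thick cycle with planted chords as a hard input for computing spanners. Assadi et al. (2022) proved spanner lower bounds for Gaussian sketches. Chen et al. (2022) showed that one chord is hard to detect for vertex-based linear sketches with up to about $n^{1/10}$ measurements per vertex, when edge weights are Gaussian. Our reduction needs finite-precision inputs, many chords at once, and vanishing total variation distance, so we prove the statement we need directly.

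Our constructions adapt the cut sketches of Ahn et al. (2012), random-mate contraction (Reif, 1985), and truncated neighborhood doubling (Andoni et al., 2018). Assadi et al. (2019) gave MPC algorithms for well-connected graphs when the entire edge list is available. The lower half of Theorem 4.6 uses the contraction argument of Behnezhad et al. (2019).

## 3 Problem Setup and Preliminary Study

Throughout, $n$ is sufficiently large.

### 3.1 Graph Connectivity Task

**Definition 3.1.** For a graph $G$ on $[n]$, let $A$ be its adjacency matrix with ones on the diagonal. Set $R_{uv}=1$ if $u$ and $v$ are connected, and $R_{uv}=0$ otherwise. Write $\mathrm{vol}(S)=\sum_{u\in S}\sum_v A_{uv}$.

- The *diameter* of $G$ is the largest distance between two connected vertices.
- $G$ has *conductance at least $\phi$* if at least $\phi\,\mathrm{vol}(S)$ edges leave $S$ whenever $S$ lies in a component and has at most half of that component's volume.

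A model outputs scores $Z\in\mathbb R^{n\times n}$. It is *perfect* on $G$ if $Z_{uv}>0$ exactly when $R_{uv}=1$. Its *accuracy* on a distribution is the probability that it is perfect. In the *weighted* variant, which appears only in our lower bounds, the nonzero entries of $A$ are $O(\log n)$-bit numbers in $[1,2]$.

### 3.2 Transformer Architectures

**Definition 3.2.** A Transformer of width $d$ and depth $L$ computes
$$h_0=AW_{\rm in}+P\in\mathbb R^{n\times d},\qquad h_\ell=\mathsf{Layer}_\ell(h_{\ell-1}),\qquad Z=h_LW_Oh_L^\top .$$
Here $P$ is an arbitrary positional encoding. Each layer applies unmasked multi-head softmax attention, followed by a token-wise ReLU network of constant depth and polynomial size. Parameters and states have $O(\log n)$ bits. Definition A.1 gives the full specification.

The linear read-in is that of Ye et al., without their requirement $d>n$. The read-out is bilinear because a narrow token cannot list its own component. At width $O(n)$, this architecture is perfect on all graphs of diameter at most $3^L$ (Lemma A.3).

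Let $g_v\in\mathbb R^d$ be row $v$ of $W_{\rm in}$, and put $f(y)=\sum_v y_vg_v$. Each coordinate of $f$ takes polynomially many values on $\{0,1\}^n$. We can therefore fix $b\ge1$ with
$$|f(\{0,1\}^n)|\le e^{b},\qquad b=O(d\log n).$$

### 3.3 Preliminary Study

Ye et al. define capacity by asking for one set of weights that is perfect on every graph of a given diameter. No narrow model meets this standard at diameter 3, whatever its depth.

**Proposition 3.3.** If $b\le n/3$, then some union of two disjoint cliques has the same $h_0$ as some connected graph of diameter 3.

*Proof.* Set aside two vertices $r,r'$ and split the others into two nearly equal sets $I,J$. Each has more than $e^b$ subsets of half its size. Take two such subsets with the same value of $f$ and remove their intersection. This gives disjoint nonempty sets $I^\pm\subseteq I$ and $J^\pm\subseteq J$ with $f(a)=f(c)=0$, where $a=\mathbf 1_{I^+}-\mathbf 1_{I^-}$ and $c=\mathbf 1_{J^+}-\mathbf 1_{J^-}$.

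Let $A$ consist of a clique on $I^+\cup J^-\cup\{r\}$ and a clique on the complement. Then $A'=A+ac^\top+ca^\top$ satisfies $A'W_{\rm in}=AW_{\rm in}$. The graph of $A'$ is a ring of six nonempty cliques in which consecutive cliques are completely joined. In order, they are $I^+$, $J^+$, the remaining vertices, $I^-$, $J^-$ and $\{r\}$. ∎

These two graphs depend on the weights, so they do not obstruct learning from a fixed distribution. We use a notion of success that is easier to meet.

**Definition 3.4.** An architecture *solves* a class of graphs if some distribution over its weights is perfect on each graph of the class with probability at least $1-1/n$.

By the minimax theorem, this holds exactly when every data distribution on the class admits weights of accuracy at least $1-1/n$.

## 4 Theory

### 4.1 Expressivity

Given enough depth, very narrow models solve connectivity.

**Theorem 4.1 (Expressivity).** Transformers of width $O(\log^2 n)$ and depth $O(\log n)$ solve the class of all $n$-vertex graphs.

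*Sketch of proof.* Tokens carry labels. Attention adds up the embeddings of tokens with the same label, in a form that cancels the edges among them. The sum reveals an edge leaving that set, along which two labels merge. See Appendix B. ∎

### 4.2 Capacity

A wide model needs fewer layers when the diameter is small. The following graphs show that a narrow model does not.

**Definition 4.2 (Thick graphs and shortcuts).** Let $H$ be a graph on $[m]$, where $m\le\sqrt n$, and let $q=\lfloor n/m\rfloor$. Choose uniformly random disjoint $q$-element sets $V=(V_1,\dots,V_m)$ in $[n]$, called *clouds*. Leftover vertices stay isolated. Distinct vertices $u\in V_i$ and $v\in V_j$ are *near* if $i=j$ or $ij\in E(H)$.

- In $\mathsf{Thick}(H)$, each near pair is an edge independently with probability $1/2$.
- $\mathsf{Short}(H)$ adds *shortcuts* to $\mathsf{Thick}(H)$. For every two distinct nonadjacent $i,j$ in one component of $H$, it adds a uniformly random matching of size $k=\lceil 11\ln n\rceil$ between $V_i$ and $V_j$.

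In the weighted variant, every near pair is an edge with a random weight in $[1,2]$, specified in §C.3, and shortcuts have weight 1.

Let $R(V,H)$ be the connectivity matrix that joins two vertices when their clouds lie in one component of $H$. With probability at least $1-1/n$, $\mathsf{Short}(H)$ has connectivity matrix $R(V,H)$ and diameter at most 3 (Lemma C.1). For even $m\ge6$, let $\mathcal D_{n,m}$ be $\mathsf{Short}(H)$ conditioned on this event, where $H$ consists of two cycles of length $m/2$. This distribution depends neither on the model nor on how $H$ is labeled.

**Theorem 4.3 (Shortcuts are invisible).** For every $H$ and every $W_{\rm in}$, the laws of $(V,h_0)$ under $\mathsf{Thick}(H)$ and $\mathsf{Short}(H)$ are within total variation distance
$$\eta=\begin{cases}C\ln n\,\big(m^{13}b^2/n\big)^{1/4}&\text{for unweighted graphs,}\\[2pt] C\ln n\,\big(m^{13}b/n\big)^{1/4}&\text{for weighted graphs,}\end{cases}$$
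where $C\ge1$ is an absolute constant.

*Sketch of proof.* A shortcut $xz$ changes only two tokens, and each of them alone hides the change among its random edges. This is not enough. The same is true of an edge between two components, and Theorem 4.1 detects such an edge by combining all tokens. The proof must therefore use a path of clouds from $x$ to $z$.

In the $j$-th cloud of the path, we find a small signed set $\alpha_j$ with $f(\alpha_j)=g_z$. Vertex $x$ can trade its edge to $z$ for $\alpha_0$ without changing its own embedding. The remaining discrepancy is a telescoping sum of the terms $\alpha_j-\alpha_{j+1}$. Each term lies in two adjacent clouds and is annihilated by $f$. An entropy argument shows that the many other vertices attached to those clouds mask it. See §§C.2–C.3. ∎

So a narrow model cannot use the shortcuts. To be accurate, it has to follow the cycles.

**Theorem 4.4 (Accuracy at diameter 3 yields a worst-case algorithm).** Suppose a model has accuracy at least $3\eta$ on $\mathcal D_{n,m}$. Then there are $\mathrm{poly}(n)$ maps from 2-regular graphs $H$ on $[m]$ to initial states $h_0$ with the following properties.

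1. Each map computes every token from the two neighbors of one fixed vertex of $H$.
2. For every $H$ made of two cycles of length $m/2$, at least one map makes the model output the connectivity matrix of $H$, on $m$ tokens that depend only on the map.

*Sketch of proof.* The graph $\mathsf{Thick}(H)$ can be generated locally, without knowing the components of $H$. By Theorem 4.3, the model succeeds on it about as often as on $\mathcal D_{n,m}$. We repeat the experiment and fix the random choices. See §C.4. ∎

To turn this into depth bounds, we use two standard assumptions. The first is $\mathsf{LOGSPACE}\not\subseteq\mathsf{TC}^0/\mathrm{poly}$. The second is the *one-versus-two-cycle conjecture* (Sanford et al., 2024a, Conjecture 2.4). It concerns MPC protocols with $\mathrm{poly}(N)$ machines, arbitrary local computation, and $O(N^\delta)$ words of memory and communication per machine and round, for a constant $\delta<1$. It asserts that they need $\Omega(\log N)$ rounds to tell one $N$-cycle from two $N/2$-cycles.

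**Theorem 4.5 (Capacity of narrow Transformers).** Fix $\varepsilon\in(0,1)$. For each setting below, there are $c>0$ and $m=m(n)$ such that the conclusion holds for every family of Transformers with accuracy at least $n^{-c}$ on the diameter-3 distributions $\mathcal D_{n,m}$.

1. If $d\le n^{(1-\varepsilon)/2}$, then the depth is unbounded, unless $\mathsf{LOGSPACE}\subseteq\mathsf{TC}^0/\mathrm{poly}$.
2. For weighted graphs, the same holds whenever $d\le n^{1-\varepsilon}$.
3. If $d\le n^{1/16}$, then $L=\Omega(\log n)$ under the one-versus-two-cycle conjecture. This holds even when the ReLU networks are replaced by arbitrary token-wise functions.
4. In settings 1 and 2, suppose each layer and the read-out are computable by polynomial-size constant-depth AND/OR/NOT circuits. Then $L=\Omega(\log n/\log\log n)$ unconditionally.

One layer of width $O(n)$ is perfect on all of these graphs, weighted or not. The exponent in part 2 is therefore optimal. Part 3 matches Theorem 4.1: in that range of widths, a promise of diameter 3 saves at most a constant factor in depth.

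### 4.3 Conductance

The shortcuts in $\mathcal D_{n,m}$ shorten paths, but there are too few of them to remove bottlenecks. When a graph has no bottlenecks, narrow models do save depth.

**Theorem 4.6 (Depth is governed by conductance).** Fix $\varepsilon\in(0,1)$.

1. For every $\phi\in(0,1]$, Transformers of width $O(n^\varepsilon)$ and depth $O_\varepsilon(\log(1/\phi)+\log\log n)$ solve the class of graphs with conductance at least $\phi$.
2. If $n^{-2}\le\phi\le\ln^{-3}n$, then solving this class at width $O(n^\varepsilon)$ requires depth $\Omega(\log(1/\phi))$, under the one-versus-two-cycle conjecture.

*Sketch of proof.* Each token decodes a sample of its neighbors. All tokens share $W_{\rm in}$, so their samples are strongly correlated, and the analysis can use only the law of each token's own sample. After contracting the vertices with equal labels, we show that a ball in the sampled graph either contains many labels or grows in volume by a factor $1+\phi/2$ per step. Doubling explores such a ball in $O(\log(\phi^{-1}\log n))$ layers. After $O(1/\varepsilon)$ contractions, each component has one label. See Appendix D. ∎

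## 5 Consequences for Training Data

The data lever of Ye et al. keeps a graph when its diameter is at most $3^L$. Let $H$ be two cycles of length $m/2$, and suppose $3\le 3^L<\lfloor m/4\rfloor$. The lever keeps all of $\mathcal D_{n,m}$. By Lemma C.1, it rejects all but a $1/n$ fraction of $\mathsf{Thick}(H)$. For a narrow model, however, the two objectives are nearly identical.

**Corollary 5.1.** For every loss $\mathcal L(Z;R)\in[0,1]$ and all weights,
$$\big|\mathbb E_{\mathcal D_{n,m}}\mathcal L-\mathbb E_{\mathsf{Thick}(H)}\mathcal L\big|\le3\eta .$$

*Proof.* The quantity $\mathcal L(Z;R(V,H))$ is a function of $(V,h_0)$, so Theorem 4.3 applies to it. The conditioning in $\mathcal D_{n,m}$ costs at most $1/n\le\eta$. So does the event $R\ne R(V,H)$ under $\mathsf{Thick}(H)$. ∎

Theorem 4.6 supplies a filter that does guarantee that the data are within capacity. There are constants $c_\varepsilon,C_\varepsilon>0$ with the following property. At width $O(n^\varepsilon)$ and depth $L\ge C_\varepsilon\log\log n$, every distribution on graphs of conductance at least $2^{-c_\varepsilon L}$ can be fitted with accuracy $1-1/n$.

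## 6 Discussion and Conclusion

Whether an instance is easy for a Transformer depends on the width as well as the depth. Wide models exploit short paths. Narrow models retain enough information to determine the components, but they can lose the few edges that make paths short. The cause is that each row is compressed once, before any computation. A message-passing network that consults the edges again in every layer solves diameter 3 in three rounds, by propagating minimum labels.

Our results have limits. Parts 1–3 of Theorem 4.5 and part 2 of Theorem 4.6 are conditional. Theorem 4.3 uses the linearity of the read-in, and for unweighted graphs it leaves widths between $\sqrt n$ and $n$ untreated. The bounds are asymptotic and do not concern the wide models in the experiments of Ye et al. Finally, the lower bounds apply to every training procedure, but we do not prove that gradient descent finds our constructions.

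# Appendix

## A Additional Details on the Problem Setup

**Definition A.1 (Full specification).** Let $p=O(\log n)$. A *word* is a multiple of $2^{-p}$ in $[-2^p,2^p]$, and $\mathrm{rd}$ rounds to the nearest word. All parameters are words, and $h_0$ is computed exactly. Given token states $x_1,\dots,x_n$, a head computes
$$s_{uv}=\langle x_uW_Q,x_vW_K\rangle,\qquad a_{uv}=\mathrm{rd}\big(e^{s_{uv}-\max_w s_{uw}}\big),\qquad o_u=\mathrm{rd}\Big(\frac{\sum_v a_{uv}\,x_vW_V}{\sum_v a_{uv}}\Big).$$
The head dimensions sum to at most $d$. The head outputs are concatenated, mapped linearly, and added to $x_u$. The result passes through a ReLU network of depth $O(1)$ and size $n^{O(1)}$, and is then rounded. The implicit constants are fixed as $n$ grows.

Our lower bounds use only two facts about the layers. They are the simulations of Merrill & Sabharwal (2023) and Sanford et al. (2024a), which we verify for this specification.

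**Lemma A.2.** The map $h_0\mapsto Z$ can be computed in each of two ways:

1. by threshold circuits of size $(L+1)\,\mathrm{poly}(n)$ and depth $O(L+1)$;
2. in $O(L+1)$ MPC rounds with $\mathrm{poly}(N)$ machines of memory $N^{1-\beta/2}$, provided $n\le N^{O(1)}$ and $d=O(N^{1-\beta})$ for a constant $\beta>0$. Here the token-wise maps may be arbitrary.

*Proof.* Iterated addition, multiplication, division and maxima have polynomial-size constant-depth threshold circuits. So does every function of $O(\log n)$ bits. This proves part 1.

For part 2, use one machine for each token and one for each ordered pair of tokens. Trees of fan-in $N^{\beta/3}$ and constant depth copy the states to the pair machines. The same trees compute the maxima and sums over $v$. Each message has $O(d)$ words. ∎

**Lemma A.3 (The $3^L$ construction with softmax).** Some $L$-layer Transformer of width $O(n)$ is perfect on every graph of diameter at most $3^L$, weighted or not.

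*Proof.* Token $u$ stores $e_u$ and row $r_u$ of a symmetric matrix, initially $A$. A uniform head returns $\mu=\frac1n\sum_v r_v$. A second head, with scores $\lambda\langle r_u,r_v\rangle$ and values $r_v$, returns $o_u$. Expanding in $\lambda$ gives, entrywise,
$$n\big[(o_u-\mu)/\lambda+\langle r_u,\mu\rangle\mu\big]=\sum_v\langle r_u,r_v\rangle r_v+O(\lambda n^3).$$
Take $\lambda=\Theta(n^{-4})$, and take $p$ large enough that rounding contributes $o(1)$. The sum on the right is row $u$ of the cubed matrix, and each of its entries is $0$ or at least $1$. The ReLU network thresholds at $1/2$ to obtain the new $r_u$. After $L$ layers, output $Z_{uv}=\langle r_u,e_v\rangle$. ∎

## B Details for Expressivity

### B.1 Three Primitives

Each token knows its index from $P$. All integers below are polynomially bounded, and $p$ is a sufficiently large multiple of $\log n$.

**Lemma B.1.** Each of the following takes $O(1)$ layers.

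- **Local.** Apply a polynomial-size constant-depth threshold circuit to each token. This covers arithmetic, sorting, and reading fixed tables with $O(\log n)$-bit indices.
- **Lookup** (width $O(K^2)$). Each token publishes up to $K$ key–value pairs and queries up to $K$ keys. A query returns the smallest value published under its key, or reports that there is none.
- **Sum** (width $O(K)$). Each token holds a label and $K$ integers. It receives the coordinatewise sum over all tokens with its label.

*Proof.* On integers, $\mathbf 1[a\ge1]=\mathrm{ReLU}(a)-\mathrm{ReLU}(a-1)$, so ReLU networks simulate threshold gates. A word takes polynomially many values, so such networks also convert words to bits and back. This gives Local.

For Lookup, use one head for each pair of a query slot and a publishing slot. Unused slots hold a dummy key. Let the values lie in $[0,B)$. For query $a$, key $c$ and value $y$, use the score $(p+2)(2Bac-Bc^2-y)$, which is a three-dimensional inner product. Its maximizers are the tokens that minimize $(a-c)^2$ and then $y$. All other tokens receive weight $0$ after rounding. The head copies $(c,c^2,y)$. From this the querying token computes the mean of $(a-c)^2$, which is $0$ if the key is present and at least $1$ otherwise. A local minimum over slots finishes the operation.

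For Sum, use Lookup to find the first token with each label, and give it a flag equal to 1. The other tokens have flag 0. A head as above, without the term $y$, averages over the tokens with equal labels. Divide the averaged integers by the averaged flag and round. ∎

We also use a standard isolation fact. Let $J=\lceil\log_2n\rceil+1$. A *level family* consists of independent sets $U_1,\dots,U_J$, where $U_i$ contains each vertex independently with probability $2^{-i}$. For nonempty $X\subseteq[n]$, choose $i$ with $\frac14<|X|2^{-i}\le\frac12$. Then
$$\mathbb P\big(|X\cap U_i|=1\big)=|X|2^{-i}(1-2^{-i})^{|X|-1}\ge\tfrac18. \tag{1}$$

All random choices in our constructions are stored in the weights. Both constructions maintain labels $\lambda(u)$, initially $\lambda(u)=u$, such that $\lambda(u)$ is a vertex in the component of $u$. A *part* is the set of vertices with a given label. Once every component is a single part, we output $Z_{uv}=\frac12-(\lambda(u)-\lambda(v))^2$. This is bilinear in the features $(1,\lambda,\lambda^2)$.

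### B.2 Proof of Theorem 4.1

Run $\lceil768\ln n\rceil$ phases with independent randomness. Each phase draws two level families $(U_i)$ and $(U'_j)$, and uniform numbers $r_u,r'_u\in[n^4]$. Define
$$\omega_{ij}(u,v)=\mathbf 1[u\in U_i]\,\mathbf 1[v\in U'_j]\,(1,u,v,r_ur'_v),\qquad \sigma_{ij}(u)=\sum_vA_{uv}\big(\omega_{ij}(u,v)-\omega_{ij}(v,u)\big).$$
Give $W_{\rm in}$ the columns $\mathbf 1[v\in U_i](1,v,r_v)$ and $\mathbf 1[v\in U'_j](1,v,r'_v)$. Token $u$ can then compute every $\sigma_{ij}(u)$ locally. Over all phases this uses $O(\log^2n)$ columns, and the working space is also $O(\log^2n)$.

*Finding an edge.* Sum $\sigma_{ij}$ over a part $X$. Edges inside $X$ cancel. What remains is $\sum_{(u,v)\in\Omega}\pm\,\omega_{ij}(u,v)$, where $\Omega$ contains both orientations of every edge leaving $X$, and the sign is positive exactly when $u\in X$.

If the first coordinate is $\varsigma\in\{\pm1\}$, read a candidate $(u,v)$ from $\varsigma$ times the next two coordinates. Accept it if $u,v\in[n]$ and the last coordinate equals $\varsigma r_ur'_v$.

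When $\Omega\cap(U_i\times U'_j)$ is a single pair, that pair is accepted, and $\varsigma$ identifies its endpoint outside $X$. Otherwise, acceptance requires a nonzero polynomial of degree 2 in $(r,r')$ to vanish, which has probability at most $2n^{-4}$. There are $O(n\log^3n)$ tests. So, except with probability $n^{-2}$, the run agrees with an ideal run in which no test errs. We analyze the ideal run.

Suppose $X$ is not a whole component. Apply (1) first to the set of first coordinates in $\Omega$, and then to the partners of the vertex that is isolated. This shows that $X$ finds a leaving edge with probability at least $1/64$.

*Merging.* Each label tosses a fair coin. A part with tails looks up the label at the far end of its first accepted edge, and adopts that label if it has heads. The label of each unfinished part thus disappears with probability at least $1/256$. After the last phase, the expected number of unfinished parts is at most $n\cdot n^{-3}$. Each phase takes $O(1)$ layers. ∎

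## C Details for Capacity

### C.1 The Diameter of the Hard Graphs

**Lemma C.1.** With probability at least $1-1/n$, both $\mathsf{Thick}(H)$ and $\mathsf{Short}(H)$ have connectivity matrix $R(V,H)$, and $\mathsf{Short}(H)$ has diameter at most 3.

*Proof.* No edge joins clouds from different components of $H$. Let $u\in V_i$ and $v\in V_j$ be distinct, with $i,j$ in one component.

If $u,v$ are near, then each of at least $q-2\ge k$ other vertices of $V_i$ is a common neighbor, independently, with probability at least $1/4$. Otherwise, each of the $k$ shortcuts between $V_i$ and $V_j$ extends to a $u$–$v$ path of length at most 3, independently, with probability at least $1/4$.

In both cases the failure probability is at most $(3/4)^k\le n^{-3}$. Take a union bound over pairs. The near pairs alone give the claim for $\mathsf{Thick}(H)$. ∎

### C.2 Proof of Theorem 4.3 for Unweighted Graphs

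An edge $uv$ contributes $\Phi(uv)=e_ug_v^\top+e_vg_u^\top$ to $h_0$. For a set $F$ of pairs, let $\Xi_F=\sum_{e\in F}\xi_e\Phi(e)$, where the $\xi_e$ are independent fair bits. For a matrix $\Gamma$, define
$$\|\Gamma\|_F=\mathrm{TV}(\Xi_F,\ \Xi_F+\Gamma).$$
This measures how visible $\Gamma$ is against the random edges in $F$. It has three properties.

- It is subadditive, by the triangle inequality and translation invariance.
- It cannot increase when $F$ grows, since that adds independent noise.
- If $(\Gamma,\Gamma')$ is independent of $\Xi_F$, then $\mathrm{TV}(\Xi_F+\Gamma,\Xi_F+\Gamma')\le\mathbb E\|\Gamma-\Gamma'\|_F$, by convexity.

Vectors indexed by a subset of $[n]$ are padded with zeros. Information is measured in nats.

For $z\notin C$, put $\tau(C,z)=\mathrm{TV}\big(f(N),f(N)+g_z\big)$, where $N$ is uniform on $\{0,1\}^C$.

**Lemma C.2 (A token hides one neighbor).** Let $|U|=s+1$, and let $z$ be uniform in $U$. Then $\mathbb E\,\tau(U\setminus\{z\},z)\le\sqrt{2b/s}$.

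*Proof.* Let $\xi$ be uniform on $\{0,1\}^U$. Its bits are independent, so $\sum_zI(\xi_z;f(\xi))\le I(\xi;f(\xi))\le b$. Write $\tau_z=\tau(U\setminus\{z\},z)$. Each of the two conditional laws of $f(\xi)$ given $\xi_z$ is at distance $\tau_z/2$ from their average. Pinsker's inequality gives $I(\xi_z;f(\xi))\ge\tau_z^2/2$. Average over $z$ and apply Jensen's inequality. ∎

**Lemma C.3 (Many rows hide one row).** Let $T$ and $U$ be disjoint, with $|T|\le2s$ and $|U|=t+1$. There are numbers $(\delta_x)_{x\in U}$, with average at most $4\sqrt{sb/t}$, that have the following property. Let $S=U\setminus\{x\}$. Let $Y,Y'\in\{0,1\}^T$ be jointly distributed, each with law at most twice the uniform law. Then
$$\mathbb E\Big[\mathbf 1[f(Y)=f(Y')]\ \big\|(Y-Y')g_x^\top\big\|_{S\times T}\Big]\le\delta_x .$$

*Proof.* Let $(X_u)_{u\in U}$ be independent and uniform on $\{0,1\}^T$. Put
$$M=\sum_{u\in U}X_ug_u^\top,\qquad \mathcal F=(f(X_u))_{u\in U},\qquad I_x=I(X_x;M\mid\mathcal F).$$
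The matrix $M$ vanishes outside the rows in $T$, and each of those rows lies in $f(\{0,1\}^n)$. So its entropy is at most $2sb$. The $X_u$ remain independent given $\mathcal F$. Hence $\sum_xI_x\le2sb$.

Fix $x$, and realize $\Xi_{S\times T}$ with the bits $(X_u)_{u\in S}$. Consider the matrix $O=\Xi_{S\times T}+X_xg_x^\top$. Its row $u$ is $f(X_u)$ for $u\in S$, it agrees with $M$ on $T$, and it is zero elsewhere. Since $(f(X_u))_{u\in S}$ is independent of $X_x$, the chain rule gives
$$I\big(X_x;O\mid f(X_x)\big)=I_x.$$

Let $P_y$ be the law of $O$ given $X_x=y$, and let $\bar P_a$ be its law given $f(X_x)=a$. Put $\Delta(y)=\mathrm{TV}(P_y,\bar P_{f(y)})$. By Pinsker's and Jensen's inequalities, $\Delta$ has mean at most $\sqrt{I_x/2}$ under the uniform law. If $f(y)=f(y')$, then
$$\big\|(y-y')g_x^\top\big\|_{S\times T}=\mathrm{TV}(P_y,P_{y'})\le\Delta(y)+\Delta(y').$$
So $\delta_x=4\sqrt{I_x/2}$ works. Jensen's inequality bounds its average. ∎

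**Lemma C.4 (A path of clouds hides a shortcut).** Let $i_0,\dots,i_\ell$ be a path in $H$. Let $x\in V_{i_0}$ and $z\in V_{i_\ell}$ be uniform, and let $F$ be the set of near pairs. Then
$$\mathbb E_{V,x,z}\|\Phi(xz)\|_F\le9\ell\sqrt b\,q^{-1/4}.$$

*Proof.* **Step 1. Choosing sets.** Put $s=\lceil\sqrt q\rceil$ and $t=\lfloor q/2\rfloor$. For $0\le j<\ell$, choose uniformly random disjoint sets $C_j,S_j\subseteq V_{i_j}\setminus\{x\}$ of sizes $s$ and $t$. Put $C_\ell=\{z\}$ and $T_j=C_j\cup C_{j+1}$. The two sets of pairs
$$F_0=\bigcup_{j<\ell}S_j\times T_j\qquad\text{and}\qquad\{x\}\times C_0$$
are disjoint subsets of $F$.

The joint law of all these choices is invariant under permutations of $[n]$. Therefore $z$ is uniform in $C_j\cup\{z\}$ given that set. Likewise, $x$ is uniform in $S_j\cup\{x\}$ given that set and $T_j$. Let $\tau_j=\tau(C_j,z)$, and let $\delta^{(j)}$ be the number $\delta_x$ of Lemma C.3 for $T_j$ and $S_j\cup\{x\}$. The two lemmas give
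$$\mathbb E\tau_j\le\sqrt{2b/s},\qquad\mathbb E\delta^{(j)}\le4\sqrt{sb/t}. \tag{2}$$
Now fix $V$, $x$, $z$ and all these sets.

**Step 2. Representing $g_z$ in every cloud.** For $j<\ell$, take a maximal coupling of the two laws that define $\tau_j$, and lift it by sampling uniformly from the fibers of $f$. This gives $N_j$ and $N'_j$, each uniform on $\{0,1\}^{C_j}$, such that $f(N'_j)=f(N_j)+g_z$ with probability $1-\tau_j$. Take these pairs to be independent of each other and of $\Xi_{F_0}$. Set $N_\ell=0$ and $N'_\ell=e_z$.

Put $\alpha_j=N'_j-N_j$. Let $\mathcal E$ be the event that $f(\alpha_j)=g_z$ for all $j$. It fails with probability at most $\sum_j\tau_j$.

**Step 3. Telescoping.** For $j<\ell$, consider $Y=N'_j+N_{j+1}$ and $Y'=N_j+N'_{j+1}$. Each is uniform on $\{0,1\}^{T_j}$, except that coordinate $z$ is fixed when $j=\ell-1$. So each has law at most twice the uniform law. Also $Y-Y'=\alpha_j-\alpha_{j+1}$, which $f$ annihilates on $\mathcal E$. Lemma C.3 and the first two properties of $\|\cdot\|_F$ give
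$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,\big\|(\alpha_0-e_z)g_x^\top\big\|_{F_0}\Big]\le\sum_{j<\ell}\delta^{(j)}.$$

**Step 4. Using the row of $x$.** Let
$$\Psi(y)=\sum_vy_v\Phi(xv)=e_xf(y)^\top+yg_x^\top,\qquad F_1=F_0\cup(\{x\}\times C_0).$$
Then $\Xi_{F_1}$ has the law of $\Xi_{F_0}+\Psi(N'_0)$, and $\Xi_{F_1}+\Phi(xz)$ has the law of $\Xi_{F_0}+\Psi(N_0+e_z)$. On $\mathcal E$, the two shifts differ by $\Psi(\alpha_0-e_z)=(\alpha_0-e_z)g_x^\top$. The second and third properties now yield
$$\|\Phi(xz)\|_F\le\|\Phi(xz)\|_{F_1}\le\sum_{j<\ell}\big(\tau_j+\delta^{(j)}\big).$$
Take expectations and apply (2), using $s\ge\sqrt q$, $s/t\le3/\sqrt q$ and $\sqrt2+4\sqrt3<9$. ∎

To prove the theorem, condition on $V$ and on the set $\Sigma$ of shortcuts. Up to a common deterministic term, the two values of $h_0$ are $\Xi_F$ and $\Xi_F+\sum_{e\in\Sigma}\Phi(e)$. The required distance is therefore at most $\mathbb E\sum_{e\in\Sigma}\|\Phi(e)\|_F$.

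There are at most $km^2$ shortcuts. Each is uniform between its two clouds, and those clouds are joined in $H$ by a path of length at most $m$. Lemma C.4 gives the bound $9km^3\sqrt b\,q^{-1/4}$. Since $q\ge n/(2m)$, this is at most $\eta$. ∎

### C.3 Proof of Theorem 4.3 for Weighted Graphs

Let $B$ be the power of two in $[n^2,2n^2)$, and let $Q=B^2$. A near pair $e$ receives weight $1+\xi_e/Q$. The $\xi_e$ are independent, with
$$\mathbb P(\xi_e=a)=\tfrac2Q\sin^2(\pi a/Q),\qquad a=0,1,\dots,Q.$$
Redefine $\Xi_F=Q^{-1}\sum_{e\in F}\xi_e\Phi(e)$, and define $\|\cdot\|_F$ from it as before.

**Step 1. Short integer shifts are hidden.** Let $\psi$ be the square root of this mass function on $\mathbb Z$. Its unit shift satisfies $\|\psi-\psi(\cdot-1)\|_2\le\sqrt2\pi/Q\le5/Q$. Total variation is at most the $\ell_2$ distance between square roots, and the square of that distance is subadditive over products. So $\mathrm{TV}(\xi,\xi+y)\le5\|y\|_2/Q$ for every $y\in\mathbb Z^F$. In particular,
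$$\sum_{e\in F}y_e\Phi(e)=Q\,\Phi(xz)\quad\Longrightarrow\quad\|\Phi(xz)\|_F\le5\|y\|_2/Q. \tag{3}$$

**Step 2. Short representations exist.** We claim that if $\tau=\tau(C,z)\le1/2$, then some $\alpha\in\mathbb Z^C$ satisfies
$$f(\alpha)=Bg_z,\qquad\|\alpha\|_2\le B\big(2\sqrt\tau+n^{-1/2}\big)\le2B.$$

Take the coupling $(N,N')$ from Lemma C.4. Let $a=N'-N$, and let $\mathcal E$ be the event $f(a)=g_z$. Both $N$ and $N'$ are uniform, so $\mathbb Ea=0$ and $\mathbb E\langle w,a\rangle^2\le1$ for every unit vector $w$. By Cauchy–Schwarz,
$$\|\mathbb E[a\mathbf 1_{\mathcal E}]\|_2=\|\mathbb E[a\mathbf 1_{\mathcal E^c}]\|_2\le\sqrt\tau.$$
Hence $\|\mathbb E[a\mid\mathcal E]\|_2\le2\sqrt\tau$. Now add $B$ independent copies of $a$ conditioned on $\mathcal E$. The sum is mapped to $Bg_z$ by $f$, and its expected squared norm is at most $4\tau B^2+Bn$. Some outcome proves the claim.

**Step 3. Telescoping.** Choose $C_j$ and $S_j$ as in Lemma C.4, but both of size $\lfloor q/3\rfloor$. Put $\tau_j=\tau(C_j,z)$ and $\tau'_j=\tau(S_j,x)$, and suppose first that all of these are at most $1/2$.

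Step 2 gives $\alpha_j\in\mathbb Z^{C_j}$ with $f(\alpha_j)=Bg_z$, and $\beta_j\in\mathbb Z^{S_j}$ with $f(\beta_j)=Bg_x$. Set $\alpha_\ell=Be_z$ and
$$y=B\,e_x\alpha_0^\top+\sum_{j<\ell}\beta_j(\alpha_{j+1}-\alpha_j)^\top .$$
We read entry $(u,v)$ of $y$ as the coefficient of the near pair $uv$. An array $ac^\top$ with disjoint supports contributes $af(c)^\top+cf(a)^\top$ to $\sum_ey_e\Phi(e)$. Therefore
$$\sum_ey_e\Phi(e)=B^2e_xg_z^\top+B\alpha_0g_x^\top+B\sum_{j<\ell}(\alpha_{j+1}-\alpha_j)g_x^\top=Q\,\Phi(xz).$$
Also $\|y\|_2\le B\|\alpha_0\|_2+4B\sum_j\|\beta_j\|_2$. By (3),
$$\|\Phi(xz)\|_F\le40\sum_{j<\ell}\Big(\sqrt{\tau_j}+\sqrt{\tau'_j}+n^{-1/2}\Big).$$
This inequality holds trivially when some $\tau_j$ or $\tau'_j$ exceeds $1/2$. By Lemma C.2 and Jensen's inequality, the right side has expectation $O(\ell(b/q)^{1/4})$. Summing over shortcuts as in §C.2 completes the proof. ∎

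### C.4 Proofs of Theorems 4.4 and 4.5

*Proof of Theorem 4.4.* A *seed* consists of the clouds $V$ and an independent value $\xi_e$ for every pair of vertices. A seed and a 2-regular graph $H$ determine a sample of $\mathsf{Thick}(H)$, and hence a state $h_0$. For a fixed seed, the row of $u\in V_i$ depends only on the two neighbors of $i$ in $H$. This is property 1.

Let $H$ consist of two cycles of length $m/2$. Consider the event that the prediction equals $R(V,H)$. It is determined by $(V,h_0)$, and it has probability at least $3\eta$ under $\mathcal D_{n,m}$. By Lemma C.1 and Theorem 4.3, its probability under $\mathsf{Thick}(H)$ is at least $3\eta-1/n-\eta\ge1/n$. On this event, the prediction on the tokens $\min V_1,\dots,\min V_m$ is the connectivity matrix of $H$.

Draw $\lceil3nm\ln m\rceil$ independent seeds. They all fail on a given $H$ with probability at most $m^{-3m}$. There are at most $m^{2m}$ inputs, so some list of seeds works for every $H$. ∎

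*Proof of Theorem 4.5.* For parts 1, 2 and 4, take $m=2\lfloor n^{\varepsilon/26}/2\rfloor$ and $c=\varepsilon/10$. Then $\eta\le n^{-\varepsilon/8}\,\mathrm{polylog}\,n$. For part 3, take $m=2\lfloor n^{1/15}/2\rfloor$ and $c=1/500$. Then $\eta\le n^{-1/480}\,\mathrm{polylog}\,n$. In every case $n^{-c}\ge3\eta$ and $n=\mathrm{poly}(m)$, and $m$ takes all large even values as $n$ varies.

Given the neighbor lists of a 2-regular graph $H$, do the following in parallel for every map from Theorem 4.4.

1. Compute $h_0$. Each token is read from a table with an $O(\log m)$-bit index.
2. Run the model, and let $X\subseteq[m]$ be the set predicted to be connected to vertex 1.
3. Accept $X$ if it is nonempty, it is not all of $[m]$, and no edge of $H$ leaves it.

If $H$ is a single cycle, nothing is accepted. If $H$ is two cycles of equal length, some set is accepted, and every accepted set is one of the two cycles. Everything except the model has polynomial-size constant-depth AND/OR/NOT circuits.

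*Parts 1 and 2.* If $L$ is bounded, Lemma A.2 places this procedure in $\mathsf{TC}^0/\mathrm{poly}$. The following problem is complete for $\mathsf{LOGSPACE}$ under projections (Etessami, 1997): given the edges of a directed path and two of its vertices $a$ and $a'$, decide whether $a$ precedes $a'$.

Let $s$ and $t$ be the first and last vertices of the path, and add the edge $t\to s$. Put $\theta(u)=\mathbf 1[u=a]\oplus\mathbf 1[u=t]$. Replace each edge $u\to v$ by the two undirected edges joining $(u,i)$ to $(v,i\oplus\theta(u))$, for $i\in\{0,1\}$. This can be done in constant depth.

The values of $\theta$ have even sum, so the result is two cycles of equal length. The vertices $(s,0)$ and $(a',1)$ lie on the same cycle exactly when $a$ precedes $a'$. Hence $\mathsf{LOGSPACE}\subseteq\mathsf{TC}^0/\mathrm{poly}$.

*Part 3.* Here $d=O(m^{15/16})$, so Lemma A.2 applies with $N=m$. Distributing the neighbor lists and checking the sets $X$ takes $O(1)$ further rounds, using trees of polynomial fan-in. The procedure therefore tells one cycle from two in $O(L+1)$ rounds. The conjecture gives $L=\Omega(\log m)=\Omega(\log n)$.

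*Part 4.* Apply the doubling construction from parts 1 and 2 to a fixed cycle of length $m/2$, taking the values of $\theta$ to be input bits. The result is two cycles if their parity is even, and one cycle otherwise. So the procedure computes parity in depth $O(L+1)$. We may assume $L\le\log n$, and then its size is polynomial. Polynomial-size AND/OR/NOT circuits for parity need depth $\Omega(\log m/\log\log m)$ (Håstad, 1986). ∎

## D Details for Conductance

### D.1 Proof of Theorem 4.6, Part 1

Let $K=\lceil n^{\varepsilon/5}\rceil$. If $\phi<1/K$, then $\log n=O_\varepsilon(\log(1/\phi))$ and Theorem 4.1 applies. So assume $\phi\ge1/K$, and put $D=\lceil6\phi^{-1}\ln n\rceil$.

We maintain labels as in §B.1 and identify each part with its label. Token $X$ stores the data for label $X$.

**One phase with list size $\kappa$.** Each phase uses fresh randomness.

1. Every vertex $u$ draws $\kappa\lceil40\phi^{-1}\ln n\rceil$ independent uniform samples from its closed neighborhood $\{v:A_{uv}=1\}$. Let $\Gamma$ be the undirected graph on labels that joins $\lambda(u)$ to $\lambda(v)$ for each sample $v$ of $u$. Write $\mathcal B_r(X)$ for the ball of radius $r$ around $X$ in $\Gamma$.
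2. Every label $X$ forms a list $\Lambda_0(X)$ of $\min(\kappa,|\mathcal B_1(X)|)$ elements of $\mathcal B_1(X)$.
3. Let $\Lambda_{i+1}(X)$ consist of the $\kappa$ smallest elements of $\Lambda_i(X)\cup\bigcup_{Y\in\Lambda_i(X)}\Lambda_i(Y)$, or all of them if there are fewer. Stop at the first $i$ with $2^i\ge2D$, and call that list $\Lambda(X)$.
4. Each part $X$ adopts the element of $\Lambda(X)$ that comes first in a shared random ordering of $[n]$.

Run $\lceil10/\varepsilon\rceil$ phases with $\kappa=K$, followed by one phase with $\kappa=4K$.

**Implementation.** For one sample, take $\lceil80\ln n\rceil$ level families. Give $W_{\rm in}$ the columns $\mathbf 1[v\in U](1,v)$ for each set $U$ in these families. Token $u$ selects the first set whose count equals 1, and reads the neighbor from the second column. By (1), this fails with probability at most $n^{-10}$. By symmetry, a successful sample is uniform. In the analysis we replace failed samples by uniform ones. The samples of a single vertex are independent, and we assume nothing about different vertices.

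For step 2, take $\lceil10\log_2n\rceil$ random functions $\chi_a:[n]\to[\kappa^2]$. Each token looks up the labels of its samples. For both orientations $(X,Y)$ of each resulting edge, and for every $a$, it publishes $Y$ under the key $(X,a,\chi_a(Y))$. Token $X$ queries all keys beginning with $X$. On any fixed set of at most $\kappa$ labels, some $\chi_a$ is injective except with probability $n^{-10}$. So $X$ receives either all its neighbors or at least $\kappa$ of them.

Each iteration of step 3 is a Lookup with $\kappa^2$ queries per token. Step 4 is a local minimum followed by a Lookup.

A token publishes and queries $O(K^2\log^2n)$ items, and the read-in has $O_\varepsilon(K^2\log^3n)$ columns. The width is therefore $O(K^4\log^4n)=O(n^\varepsilon)$. The depth is $O_\varepsilon(\log D)$, as required.

**Correctness.** By induction,
$$\Lambda_i(X)\subseteq\mathcal B_{2^i}(X),\qquad|\Lambda_i(X)|=\min\big(\kappa,|\mathcal B_{2^i}(X)|\big).$$
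Indeed, if the union in step 3 has fewer than $\kappa$ elements, then every list in it is a whole ball. The union is then the ball of twice the radius.

**Lemma D.1.** Except with probability $n^{-7}$, every ball $\mathcal B_D(X)$ either contains at least $\kappa$ parts or has more than half the volume of its component.

*Proof.* Call a part *heavy for $u$* if it contains at least a $\phi/(4\kappa)$ fraction of the closed neighborhood of $u$, and *light for $u$* otherwise. Call $u$ *diffuse* if its light parts together contain at least a $\phi/2$ fraction.

A vertex misses a given heavy part with probability at most $n^{-10}$. For a diffuse vertex, divide its samples into $\kappa$ equal batches. While it has seen fewer than $\kappa$ parts, the unseen light parts have mass at least $\phi/4$. So each batch finds a new part except with probability $n^{-10}$. By a union bound, we may assume that every vertex samples all its heavy parts, and that every diffuse vertex samples at least $\kappa$ parts.

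Suppose $\mathcal B_D(X)$ has fewer than $\kappa$ parts and at most half the volume. Fix $r<D$, and let $S$ be the union of the parts in $\mathcal B_r(X)$. No vertex of $S$ is diffuse, because all its sampled parts lie in $\mathcal B_{r+1}(X)$.

At least $\phi\,\mathrm{vol}(S)$ edges leave $S$. At most $\frac\phi2\mathrm{vol}(S)$ of them go from a vertex $u$ to a part that is light for $u$. Each of the others ends in a part of $\mathcal B_{r+1}(X)\setminus\mathcal B_r(X)$, and contributes 1 to that part's volume. So the volume of the ball grows by a factor of at least $1+\phi/2$.

After $D$ steps, the volume is at least $e^{\phi D/3}\ge n^2$. This is a contradiction, since the whole graph has volume at most $n^2$. ∎

Now consider a component with $N$ labels. Call a label $X$ *short* if $|\Lambda(X)|<\kappa$.

If $X$ and $X'$ are both short, then Lemma D.1 shows that $\mathcal B_D(X)$ and $\mathcal B_D(X')$ intersect. Hence $X'\in\mathcal B_{2D}(X)\subseteq\Lambda(X)$. In particular, there are fewer than $\kappa$ short labels.

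Every other list has $\kappa\ge K$ elements. It contains one of the first $\lceil N/\sqrt K\rceil$ labels of the component in the random ordering, except with probability $e^{-\sqrt K}$. A phase with $\kappa=K$ therefore leaves at most $N/\sqrt K+K$ labels.

After $\lceil10/\varepsilon\rceil$ such phases, each component has at most $1+2K<4K$ labels. In the final phase all labels are short, so every list consists of all the labels of its component. They all adopt the same label. The failure probabilities sum to less than $1/n$. ∎

### D.2 Proof of Theorem 4.6, Part 2

Suppose depth $L$ solves the class. We build an MPC protocol for the one-versus-two-cycle problem on $n$ vertices. Put $\rho=15\phi\ln n$, so that $2\rho\le\sqrt\phi$.

The protocol maintains at most two cycles on a set of $N$ live vertices, allowing loops and parallel edges. It repeats the following steps.

1. Remove each edge independently with probability $\rho$. Except with probability $O(n^{-4})$, every remaining piece has at most $1/(3\phi)$ vertices. Its underlying simple graph then has volume at most $1/\phi$, and hence conductance at least $\phi$.
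2. Run the model, with fresh random weights, on this graph. Vertices that are not live are isolated. By Lemma A.2, this identifies the pieces in $O(L+1)$ rounds, with probability at least $1-1/n$.
3. Contract each piece to its smallest vertex and restore the removed edges. This preserves the number of cycles.

By a Chernoff bound, at most $\sqrt\phi\,N+O(\log n)$ vertices stay live, except with probability $n^{-2}$. After $O(\log n/\log(1/\phi))$ iterations, $O(\log n)$ vertices remain, and one machine counts the cycles. A run aborts if it would exceed the memory bound.

The protocol errs with probability $o(1)$. There are $2^{\mathrm{poly}(n)}$ inputs, so the majority of polynomially many parallel runs is correct on all of them for some fixed choice of randomness. The conjecture now gives
$$(L+1)\,\frac{\log n}{\log(1/\phi)}=\Omega(\log n).$$
Since $1/\phi\to\infty$, it follows that $L=\Omega(\log(1/\phi))$. ∎
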